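\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\KL}{D_{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Regret of Remote Contextual Bandits\\ at Every Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rate-constrained contextual multi-armed bandit (RC-CMAB) problem of Pase, G\"und\"uz and Zorzi. There are $S$ contexts and $K$ arms, and a decision-maker steers $N$ agents for $J$ rounds using $R$ nats per agent and round. It is known that, with infinitely many agents, the entropy of the optimal arm separates linear from sub-linear regret. We determine the regret on both sides of this threshold and at the threshold itself, for finite $N$ and $J$. With $T=NJ$, the leading term is $T$ times a distortion-rate function. For fixed $K$ and $0<R<\ln\min\{S,K\}$, and all sufficiently large $N$, the optimal worst-case excess over this term is
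\[
\Theta\Big(N+\min\{T,\sqrt{ST}\}+J\sqrt N/\ln N\Big).
\]
When $K$ and $R$ vary, the middle term is of order at most $\sqrt{SKT\min\{R,1\}}$ for $J\ge\ln^2K$, which is optimal within a factor $\sqrt{\ln K}$. We also show that, without a rate constraint and for $J\ge\ln K$, parallel Thompson Sampling has the optimal regret $O(N+\sqrt{SKT})$ under every prior. This removes a factor $\sqrt{N\ln T}$ from the finite-time bound of Pase et al.
\end{abstract}

\section{Introduction}

Learning systems at the network edge often decide in one place and act in another. A server may see the state of many users or devices and the outcome of each action, while the actions are carried out behind a slow link. The link then limits both the policy that can eventually be deployed and the experiments that can be run to find it.

Pase, G\"und\"uz and Zorzi \cite{pase,pase_isit} modeled this situation as the RC-CMAB problem and obtained two main results. First, if the link is not a bottleneck, Thompson Sampling (TS) with $N$ parallel agents has Bayesian regret at most
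\begin{equation}\label{eq:old}
2SKN+4\sqrt{(2+6\ln T)\,SKNT}
\end{equation}
after $T$ pulls. Second, as $N\to\infty$, sub-linear regret is possible if the rate $R$ exceeds the entropy $H(A^*)$ of the optimal arm, and impossible if $R<H(A^*)$. These results do not give the size of the regret when the constraint is active, and they do not cover finitely many agents in that case or the rate $R=H(A^*)$.

This paper settles these questions. Our main result, Theorem~\ref{thm:main}, splits the regret into an unavoidable linear term and three smaller costs, due to acting in parallel, to learning, and to coding over finitely many agents. Theorem~\ref{thm:lower} bounds each of the three costs from below. The bounds match up to constants for fixed $K$ and $R$. A factor of at most $\sqrt{\ln K}$ remains open in the dependence of the learning cost on $K$.

\section{Related Work}

The closest works are \cite{pase,pase_isit}. They compute the unconstrained TS policy and then compress it. We reverse the order: we compress the optimal policy of each instance and then average over the posterior. Kobus and G\"und\"uz \cite{kobus} use importance sampling to convey actions to remote actors that, unlike ours, observe the state. Walsh \cite{walsh} uses regret as a distortion measure for a single decision with known utilities. Zou et al.\ \cite{zou} learn a partition of the contexts into a bounded number of cells, with a regret bound in terms of the distortion of the partition that is found.

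For one agent and one context, TS has Bayesian regret $O(\sqrt{KT})$ \cite{bubeck}. Versions of TS that choose their own batch sizes are analyzed in \cite{kalkanli,karbasi}. Fixed batches are a form of delayed feedback, whose cost in stochastic bandits is known to be additive, up to logarithmic factors, for suitable algorithms \cite{joulani,vakili}; see also the discussion in \cite{lau}. Theorem~\ref{thm:ts} concerns TS itself, allows any prior, and has no logarithm of the horizon. Our analysis builds on the information-theoretic method of \cite{russo} and the square-root potential of \cite{ls19}. Separating the mean loss from the sampling noise is an idea from mini-batch optimization \cite{dekel}. Our two-level decomposition of a policy resembles nested exponential weights \cite{nested}.

Seldin et al.\ \cite{seldin} showed that the mutual information between contexts and arms controls the statistical complexity of a policy. Their PAC-Bayesian bounds rely on forced exploration and impose no constraint on the policies that are played. Sampling a compressed learning target from the posterior is the idea of satisficing TS \cite{satisficing,arumugam}. There, the quantity that is limited is the information about the environment rather than about the context.

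In lossy source coding, the redundancy at blocklength $N$ is of order $\ln N/N$ under regularity conditions \cite{zyw}. Mahmood and Wagner \cite{mw} showed that, without such conditions, the worst-case rate redundancy of variable-rate codes lies between $N^{-1/2}$ and $N^{-1/2}\ln^{3/2}N$. They traced this to fluctuations that act in one direction only. The same mechanism appears here for fixed-rate codes, where we obtain the exact order $N^{-1/2}/\ln N$, uniformly in the size of the source alphabet. Like \cite{mw}, we use mixture codebooks \cite{kz} and rejection sampling, which is a standard tool for channel simulation \cite{harsha}.

\section{Problem Formulation}

\subsection{The Contextual Multi-Armed Bandit (CMAB) Problem}

Let $\mathcal S$ be a set of $S\ge2$ contexts and $\mathcal A$ a set of $K\ge2$ arms. Contexts are drawn independently from a distribution $P$ of full support, which is known, as in \cite{pase_isit}. An instance $\theta$ assigns to each pair $(s,a)$ a reward distribution on $[0,1]$, with mean $\mu(s,a)$. The instance is drawn from an arbitrary prior. In particular, we assume neither an exponential family nor independence across pairs. Let $\mu^*(s)=\max_a\mu(s,a)$. When the maximizers are unique, $A^*$ denotes the optimal arm of a random context, and $H(A^*)$ its entropy for the given instance.

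\subsection{Rate-Constrained CMAB}

In round $j=1,\dots,J$, the decision-maker sees the contexts $s_{j,1},\dots,s_{j,N}$ of the $N$ agents. Using these and all past observations, it sends one of $B=\lfloor e^{NR}\rfloor$ messages. The controller maps the message to arms $a_{j,1},\dots,a_{j,N}$. The rewards are then drawn independently and shown to the decision-maker. With $T=NJ$, the Bayesian system regret of such a scheme is
\[
\BR=\E\sum_{j=1}^J\sum_{i=1}^N\big[\mu^*(s_{j,i})-\mu(s_{j,i},a_{j,i})\big].
\]
Our lower bounds also hold if the controller remembers past messages and shares randomness with the decision-maker.

Information is measured in nats. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $t_+=\max\{t,0\}$ and
\[
M=\min\{S,K\},\qquad \bar R=\min\{R,1\},\qquad v=R\ln(M/\bar R).
\]

\section{Theoretical Limits}

\subsection{TS Performance}

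We begin with the unconstrained problem, $R\ge\ln K$. Under TS, each agent plays optimally for its own independent sample from the posterior, which is updated once per round.

\begin{theorem}[TS Bayesian System Regret]\label{thm:ts}
For every prior and all $N,J\ge1$, TS satisfies
\[
\BR\le C\Big(N+\sqrt{SKN(J+\ln K)}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

For $J\ge\ln K$ the bound is $O(N+\sqrt{SKT})$. Compared with Eq.~\eqref{eq:old}, the first term is smaller by a factor $SK$ and the second by a factor $\sqrt{N\ln T}$. By Theorem~\ref{thm:lower} below, both terms are optimal when $T\ge SK$.

\subsection{Distortion-Rate Function for Communicating Policies}

We identify a policy $\pi(a|s)$ with the joint distribution $x(s,a)=P(s)\pi(a|s)$. Let $\bar x$ be its arm marginal, $I(x)$ its mutual information, and $\ip{x}{\mu}=\sum_{s,a}x(s,a)\mu(s,a)$ its mean reward. Since $P$ is fixed, $I$ is convex. Define
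\[
V_\mu(R)=\max_{x:\,I(x)\le R}\ip{x}{\mu},\qquad D_\mu(R)=\sum_sP(s)\mu^*(s)-V_\mu(R).
\]
Thus $D_\mu$ is Shannon's distortion-rate function for the distortion $\mu^*(s)-\mu(s,a)$, and the usual converse \cite{cover} applies.

\begin{lemma}\label{lem:converse}
On every instance, every scheme has expected regret at least $TD_\mu(R)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

We therefore study the \emph{excess regret} and its optimal worst-case value,
\[
\mathcal E=\BR-T\,\E[D_\mu(R)]\in[0,T],\qquad
\mathcal E^*=\sup_{P,\ \mathrm{prior}}\ \inf_{\mathrm{scheme}}\ \mathcal E .
\]

\subsection{Regret Bounds}

\begin{theorem}[Rate-Constrained System Regret]\label{thm:main}
Let $0<R\le\ln K$, $N\ge2$ and $J\ge1$. For every $P$ and every prior, there is a deterministic scheme with
\begin{equation}\label{eq:main}
\mathcal E\le C\left(N+\sqrt{\bar R\,SKN(J+\ln^2K)}+\frac{J\sqrt{vN}}{\ln N}+\frac{K^2}{\bar R^2}JN^{1/4}\right).
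\end{equation}
With shared randomness, one scheme that does not depend on the prior satisfies Eq.~\eqref{eq:main} on every instance.
\end{theorem}
\begin{proof}
See Sec.~\ref{sec:scheme} and Appendix~\ref{app:coding}.
\end{proof}

The last term is dominated by the third once $N$ exceeds a fixed polynomial in $K/\bar R$. Both are bounded independently of $S$, so there may be many more contexts than agents. The first three terms are all necessary.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $R>0$ and $p=\min\{1/2,R/\ln M\}$.
\begin{enumerate}
\item[(a)] $\mathcal E^*\ge N/2$.
\item[(b)] $\mathcal E^*\ge c\min\{pT,\sqrt{pSKT}\}$.
\item[(c)] If $R<\ln M$ and $N\ge N_0(K,R)$, then $\mathcal E^*\ge c\,\sigma J\sqrt N/\ln N$, where $\sigma>0$ depends only on $M$ and $R$. If $R\le\frac12\ln M$, then $\sigma^2\ge v/18$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
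\end{proof}

The two theorems and the bound $\mathcal E\le T$ give the following characterization.

\begin{corollary}
Fix $K$ and $0<R<\ln K$. Uniformly over $S>e^R$, $J\ge1$ and $N\ge N_0(K,R)$,
\[
\mathcal E^*=\Theta\left(N+\min\{T,\sqrt{ST}\}+\frac{J\sqrt N}{\ln N}\right).
\]
\end{corollary}

\textbf{Observation.} The dependence on $K$ and $R$ is also nearly determined. Let $R\le\frac12\ln M$, $J\ge\ln^2K$, $pT\ge SK$ and $N\ge N_0(K,R)$. Then the first and third terms of Eq.~\eqref{eq:main} are optimal up to absolute constants, and the second is optimal within a factor $C\sqrt{\ln M/\max\{R,1\}}$. In particular, for $R\le1$ the learning cost scales as $\sqrt R$.

\subsection{Achievable Rate}

If the optimal arms are unique, only the optimal policy has zero distortion, and its mutual information is $H(A^*)$. Hence $D_\mu(R)=0$ exactly when $R\ge H(A^*)$. Letting $J\to\infty$ and then $N\to\infty$ in Theorem~\ref{thm:main} recovers the threshold of \cite{pase}. It also shows that the threshold itself is achievable, and that below it the optimal regret per pull is exactly $D_\mu(R)$. At the threshold, the speed of convergence in Eq.~\eqref{eq:main} cannot be improved.

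\begin{lemma}\label{lem:at}
Consider an instance with unique optimal arms, smallest gap $g>0$, and $H(A^*)=R$. Let $p^*$ be the law of $A^*$, and suppose that $\sigma^2=\mathrm{Var}(\ln p^*(A^*))>0$. For all $N$ above a value depending only on $K$ and $p^*$, every scheme has expected regret at least $c\,g\sigma J\sqrt N/\ln N$, even if it knows the instance.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Slightly above the threshold, the coding cost disappears.

\begin{lemma}\label{lem:above}
Let $0\le R_0\le\ln K$ and suppose that $D_\mu(R_0)=0$ almost surely. If
\[
R\ge R_0+C\left(\ln K\sqrt{\frac{\ln(2J)}{N}}+\frac{K\ln(2N)}{N}\right),
\]
then some scheme of rate $R$ satisfies the unconstrained bound of Theorem~\ref{thm:ts}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{Policy Compression}\label{sec:scheme}

\subsection{Target Policy}

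For each instance, let $X=X(\theta)$ be the lexicographically first policy attaining $V_\mu(R)$. Let $\F_j$ be the information that the scheme retains before round $j$, and set
\[
x_j=\E[X\mid\F_j],\qquad m_j=\E[\mu\mid\F_j].
\]
Playing $x_j$ amounts to sampling an instance from the posterior and following its best policy of rate $R$. By convexity, $I(x_j)\le R$ in every round, so exploration needs no extra rate.

\subsection{Coding Scheme}

The cost of describing independent samples from $x_j$ fluctuates by about $\sqrt N$ nats. Reserving a margin of this size would lose the factor $1/\ln N$ in Eq.~\eqref{eq:main}. We therefore use two groups of $n=\lfloor N/2\rfloor$ agents. The first group samples exactly from $x_j$, and the second exploits with whatever is left of the message. If $N$ is odd, the last agent pulls a fixed arm.

Let $W$ be the distribution on $\mathcal A^n$ that picks a type uniformly and then a word of that type uniformly. There are at most $(n+1)^K$ types, and an i.i.d.\ law is constant on each type class. Hence
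\begin{equation}\label{eq:W}
W(w)\ge(n+1)^{-K}\prod_{i=1}^nq(w_i)\quad\text{for every word $w$ and every distribution $q$ on $\mathcal A$.}
\end{equation}
Let $\imath_x(s,a)=\ln\frac{x(s,a)}{P(s)\bar x(a)}$ and $u=(K+5)\ln(N+1)$. Each round uses two fresh codebooks of independent words drawn from $W$, and proceeds as follows.
\begin{enumerate}
\item By rejection sampling (Lemma~\ref{lem:sim}), select a word of the first codebook, with index $\kappa$, so that the pairs $(s_i,a_i)$ of the first group are i.i.d.\ with law $x_j$. The sampler uses the level function
\[
L=\lceil(nR+Z)_+\rceil,\qquad Z=\sum_{i=1}^n\big(\imath_{x_j}(s_i,a_i)-I(x_j)\big).
\]
\item If $L>NR-3u-1$ or $\kappa>e^{L+u}$, send a fixed message and \emph{discard} the round.
\item Otherwise, among the first $\lfloor e^{NR-L-2u}\rfloor$ words of the second codebook, select the one with the largest total reward for the second group under $m_j$. Let $\kappa'$ be its index.
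\item Send $(L,\kappa,\kappa')$, and add the contexts, arms and rewards of the first group to $\F_{j+1}$.
\end{enumerate}
There are at most $(NR+1)e^{NR-u}\le e^{NR}$ triples, so the rate constraint holds in every round. The codebooks are fixed at the end of the proof.

\section{Conclusion}

We have determined the regret of the RC-CMAB problem as a linear distortion-rate term plus an excess, whose worst-case order is exact in the numbers of contexts, agents and rounds. Three questions remain. The first is the factor of at most $\sqrt{\ln M}$ between our bounds on the learning cost. The second is the case of unknown $P$. The third is computational, since our scheme uses exact posteriors and exponentially large codebooks.

\appendix

\subsection{Regret Analysis}\label{app:regret}

All our upper bounds use the following sampling process. Let $X=X(\theta)$ be a policy with $I(X)\le R$. Let $\F_1$ be trivial, write $\E_j=\E[\,\cdot\mid\F_j]$, and set $x_j=\E_jX$.

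In round $j$, we draw $n$ pairs $(s_i,a_i)$ and a discard flag, jointly independent of $\theta$ given $\F_j$. The pairs are i.i.d.\ with law $x_j$. The flag may depend on the pairs, and is raised with probability at most $\epsilon$. Each pair then receives an independent reward $r_i$ according to $\theta$. The $\sigma$-field $\F_{j+1}$ is generated by $\F_j$, the flag and, if the round is kept, the pairs and rewards. A discarded round thus leaves the posterior unchanged, and its rewards exist only for the analysis.

\begin{alemma}\label{lem:learn}
The process satisfies $\sum_{j=1}^J\E\ip{X-x_j}{\mu}\le C(1+J\epsilon+\Gamma/\sqrt n)$, where
\[
\Gamma^2=\min\big\{SK(J+\ln K),\ K(1+SR)(J+\ln^2K)\big\}.
\]
\end{alemma}

We first prove two auxiliary results. Call $Y$ an \emph{update ratio} in round $j$ if $Y=\E_{j+1}\tilde Y$ for some bounded $\tilde Y\ge0$ that is determined by $\theta$ and $\F_j$ and has $\E_j\tilde Y=1$. The constant $1$ is an update ratio, and every update ratio equals $1$ on a discarded round. For $Y\ge0$ with $\E_jY=1$, put
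\[
h_j(Y)=\E_j(\sqrt Y-1)^2=2(1-\E_j\sqrt Y),\qquad e_j(Y)=\E_j[Y\ln Y]\ge0 .
\]

\begin{alemma}\label{lem:tilt}
Let $g(s,a,r)\in[0,b]$, where $g$ and $b$ are determined by $\F_j$. Let $\hat g=\frac1n\sum_ig(s_i,a_i,r_i)$, suppose that $\E_j[\hat g\mid\theta]\le1$, and put $\xi=\hat g-\E_j[\hat g\mid\theta]$. For every update ratio $Y$,
\[
\E_j[Y\xi^2]\le\frac{Cb}{n}\big(1+e_j(Y)\big),\qquad
\big|\E_j[(1-Y)\xi]\big|\le C\sqrt{\frac bn\,h_j(Y)\big(1+e_j(Y)\big)} .
\]
\end{alemma}
\begin{proof}
Given $\theta$, each summand has variance at most $b$, so $\E_j[\xi^2\mid\theta]\le b/n$. Let $\zeta=\min\{|\xi|,2\}$. Bernstein's inequality gives $\Pr(\zeta\ge t\mid\F_j)\le2e^{-nt^2/(4b)}$ for all $t\ge0$, and hence $\E_je^{n\zeta^2/(8b)}\le3$. The variational inequality $\E_j[Yf]\le e_j(Y)+\ln\E_je^f$ then yields
\[
\E_j[Y\zeta^2]\le\frac{8b}{n}\big(e_j(Y)+\ln3\big).
\]
If $|\xi|>2$, then $2<\xi\le\hat g\le2(\hat g-1)$. Thus $\xi^2\le\zeta^2+4(\hat g-1)_+^2$. On a kept round $\hat g$ is determined by $\F_{j+1}$, and on a discarded round $Y=1$. Therefore
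\[
\E_j[Y(\hat g-1)_+^2]\le\E_j[(\tilde Y+1)(\hat g-1)_+^2]\le\E_j[(\tilde Y+1)\xi^2]\le2b/n .
\]
This proves the first bound. By Cauchy--Schwarz, $(\E_j[(1-Y)\xi])^2\le2h_j(Y)\,\E_j[(1+Y)\xi^2]$, which gives the second.
\end{proof}

\begin{alemma}\label{lem:mart}
Let $p_1,\dots,p_{J+1}$ be an $(\F_j)$-martingale of distributions on $\mathcal A$ with all entries at least $1/(KJ)$. Let $h_{j,a}$ and $e_{j,a}$ be the values of $h_j$ and $e_j$ at $p_{j+1}(a)/p_j(a)$. Then
\begin{align}
\E\sum_{j,a}\sqrt{p_j(a)\,h_{j,a}(1+e_{j,a})}&\le C\sqrt{K(J+\ln K)},\label{eq:m1}\\
\E\sum_{j,a}(1+e_{j,a})&\le CK(J+\ln^2K).\label{eq:m2}
\end{align}
\end{alemma}
\begin{proof}
We use the classical comparison $y\ln y-y+1\le(3+(\ln y)_+)(\sqrt y-1)^2$. To check it, put $y=t^2$. For $t\le1$, the inequality $\ln t\le t-1$ bounds the left side by $(2t+1)(t-1)^2$. For $t\ge1$, the difference of the two sides is at least $3t^2-4t+1-2(2t-1)\ln t$. This function is convex on $[1,\infty)$, and it vanishes at $1$ together with its derivative.

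The ratios are at most $KJ$, so $e_{j,a}\le\Lambda h_{j,a}$ with $\Lambda=3+\ln(KJ)$. Moreover,
\[
\sqrt{p_j(a)}\,h_{j,a}=2\Big(\sqrt{p_j(a)}-\E_j\sqrt{p_{j+1}(a)}\Big).
\]
Telescoping gives $\E\sum_{j,a}\sqrt{p_j(a)}\,h_{j,a}\le2\sqrt K$, and hence $\E\sum_{j,a}\sqrt{p_j(a)}(1+e_{j,a})\le(J+2\Lambda)\sqrt K$. Eq.~\eqref{eq:m1} follows by Cauchy--Schwarz.

Next, $2(1-\sqrt y)\le-\ln y$. Telescoping and concavity of the logarithm give
\[
\E\sum_{j,a}h_{j,a}\le\sum_a\ln\big(KJp_1(a)\big)\le K\ln J .
\]
Since $\Lambda\ln J\le C(J+\ln^2K)$, Eq.~\eqref{eq:m2} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
We may assume $J\ge2$.

\emph{Step 1: reduction to the sampling noise.} Let $\gamma=1/J$, $x^0(s,a)=P(s)/K$ and $\ell=1-\mu$. Define
\[
\tilde X=(1-\gamma)X+\gamma x^0,\qquad y_j=\E_j\tilde X=(1-\gamma)x_j+\gamma x^0 .
\]
Then $I(y_j)\le R$ and $\ip{y_j-\tilde X}{\ell}=(1-\gamma)\ip{X-x_j}{\mu}$.

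Let $\mathcal G_j$ be the set of pairs where $x_j\ge\gamma x^0$. On $\mathcal G_j$ we have $y_j\le2x_j$, and the complement has $y_j$-mass at most $2\gamma$. On $\mathcal G_j$ define $\ell_j=\ell$ and
\[
\hat\ell_j(s,a)=\frac1{n\,x_j(s,a)}\sum_{i=1}^n(1-r_i)\,\mathbf 1\{(s_i,a_i)=(s,a)\},
\]
and set both to zero elsewhere. Then $\E_j[\hat\ell_j\mid\theta]=\ell_j$ and $\ip{y_j-\tilde X}{\hat\ell_j}\le\ip{y_j}{\hat\ell_j}\le2$. Consequently,
\begin{align*}
\E\ip{y_j-\tilde X}{\ell}
&\le2\gamma+\E\ip{y_j-\tilde X}{\hat\ell_j}\\
&\le2\gamma+2\epsilon+\E\big[\ip{y_j-\tilde X}{\hat\ell_j}\mathbf 1\{\text{kept}\}\big]
=2\gamma+2\epsilon+\E\ip{y_j-y_{j+1}}{\hat\ell_j}.
\end{align*}
The equality follows by conditioning on $\F_{j+1}$, because $y_{j+1}=y_j$ on a discarded round.

The expected $y_{j+1}$-mass outside $\mathcal G_j$ is also at most $2\gamma$. So $\E\ip{y_j-y_{j+1}}{\ell_j}\le\E\ip{y_j-y_{j+1}}{\ell}+2\gamma$, and the last inner products telescope to at most $1$. With $\xi_j=\hat\ell_j-\ell_j$, we obtain
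\[
\sum_j\E\ip{y_j-\tilde X}{\ell}\le5+2J\epsilon+\Xi,\qquad \Xi=\sum_j\E\ip{y_j-y_{j+1}}{\xi_j}.
\]
It remains to show that $\Xi\le C\Gamma/\sqrt n$.

\emph{Step 2: the first bound.} Let $Y_j(s,a)=y_{j+1}(s,a)/y_j(s,a)$, which is an update ratio. Then $\Xi=\E\sum_{j,s,a}y_j(1-Y_j)\xi_j$. Apply Lemma~\ref{lem:tilt} to each $\xi_j(s,a)$ with $b=2/y_j(s,a)$. Then apply Eq.~\eqref{eq:m1} to each martingale $y_j(s,\cdot)/P(s)$. This gives
\[
\Xi\le C\sum_s\sqrt{P(s)K(J+\ln K)/n}\le C\sqrt{SK(J+\ln K)/n}.
\]

\emph{Step 3: the second bound.} Let $U_j(a)=\bar y_{j+1}(a)/\bar y_j(a)$, which is also an update ratio. Write $1-Y_j=(1-U_j)+(U_j-Y_j)$, and split $\Xi=\Xi_1+\Xi_2$ accordingly. We have
\[
\Xi_1=\E\sum_{j,a}\bar y_j(a)\big(1-U_j(a)\big)\bar\xi_j(a),\qquad
\bar\xi_j(a)=\sum_s\frac{y_j(s,a)}{\bar y_j(a)}\,\xi_j(s,a).
\]
The variable $\bar\xi_j(a)$ has the form required in Lemma~\ref{lem:tilt}, with
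\[
g(s,a',r)=\frac{(1-r)\,y_j(s,a)}{\bar y_j(a)\,x_j(s,a)}\,\mathbf 1\{a'=a,\ (s,a)\in\mathcal G_j\}\le\frac2{\bar y_j(a)} .
\]
That lemma and Eq.~\eqref{eq:m1} for the martingale $\bar y_j$ give $\Xi_1\le C\sqrt{K(J+\ln K)/n}$.

For $\Xi_2$, let $z_j(s,a)=y_j(s,a)U_j(a)$, which is a probability distribution. The squared Hellinger distance is at most the relative entropy, so
\[
\sum_{s,a}y_j\big(\sqrt{U_j}-\sqrt{Y_j}\big)^2\le\KL(y_{j+1}\|z_j)=I(y_{j+1})-\ip{y_{j+1}}{\imath_{y_j}}.
\]
The right side has conditional mean $\E_jI(y_{j+1})-I(y_j)$. Its expected sum over $j$ is therefore at most $R$. By Cauchy--Schwarz,
\[
\Xi_2^2\le2R\;\E\sum_{j,s,a}y_j(U_j+Y_j)\xi_j^2\le\frac{CR}{n}\,SK(J+\ln^2K).
\]
The last step uses the first bound of Lemma~\ref{lem:tilt} for $\xi_j(s,a)$, with the ratios $U_j(a)$ and $Y_j(s,a)$, followed by Eq.~\eqref{eq:m2}. Adding the bounds on $\Xi_1$ and $\Xi_2$ completes the proof.
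\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Take $X$ to be the optimal policy, $n=N$ and $\epsilon=0$. The process is then TS, and $\BR=N\sum_j\E\ip{X-x_j}{\mu}$. Apply Lemma~\ref{lem:learn}.
\end{proof}

\subsection{Policy Compression}\label{app:coding}

\subsubsection{Exact Sampling}
We first bound the information density and then construct the sampler.

\begin{alemma}\label{lem:dens}
Let $I(x)\le R$, and let $\imath=\imath_x(s,a)$ with $(s,a)\sim x$. Then $\E e^{\imath}\le M$, $\E e^{-\imath}\le1$ and $\E\imath^2\le Cv$.
\end{alemma}
\begin{proof}
Summing over the support of $x$, we have $\E e^{\imath}=\sum\frac{x(s,a)}{P(s)}\frac{x(s,a)}{\bar x(a)}$. Bounding either factor by $1$ gives the first claim. The second follows from $\E e^{-\imath}=\sum P(s)\bar x(a)$, and it implies $\E[\imath-1+e^{-\imath}]\le R$.

Let $t_0=2+2\ln(M/\bar R)$. For all real $t$ we have $t^2\le(2+t_+)(t-1+e^{-t})$. For $t>t_0$ we also have $t^2\le t_0^2e^{t-t_0}$. Hence
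\[
\E\imath^2\le(2+t_0)R+Mt_0^2e^{-t_0}\le(3+t_0)R\le Cv.\qedhere
\]
\end{proof}

\begin{alemma}\label{lem:sim}
Let $x$ be a policy, and let $L(s^n,a^n)$ be a nonnegative integer that is at least $\sum_i\imath_x(s_i,a_i)$ on the support of $x^{\otimes n}$. Given i.i.d.\ contexts and an independent codebook drawn from $W$, the encoder can select a word $a^n$, with index $\kappa$, such that the pairs $(s_i,a_i)$ are i.i.d.\ with law $x$ and, for all $b,u\ge0$,
\[
\Pr\big(L\le b,\ \kappa>e^{L+u}\big)\le(b+1)(n+1)^Ke^{-u}.
\]
\end{alemma}
\begin{proof}
Fix $s^n$. Let $Q(w)=\prod_ix(s_i,w_i)/P(s_i)$ and $Q_l=Q\{w:L(s^n,w)=l\}$. Draw a level $l$ with probability $Q_l$. Then scan the codebook, accepting a word $w$ with probability
\[
\mathbf 1\{L(s^n,w)=l\}\,\frac{Q(w)}{e^l(n+1)^KW(w)},
\]
which is at most $1$ by Eq.~\eqref{eq:W} with $q=\bar x$. Given $l$, the first accepted word has law $Q$ conditioned on level $l$, so its overall law is $Q$. Given $l$, its index is geometric with mean $e^l(n+1)^K/Q_l$. By Markov's inequality, each level contributes at most $(n+1)^Ke^{-u}$ to the stated probability.
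\end{proof}

\subsubsection{The Best Word of a Random Codebook}
Fix a table $m:\mathcal S\times\mathcal A\to[0,1]$ and a distribution $q$ on $\mathcal A$. For $\lambda>0$ define
\[
\phi_s(\lambda)=\lambda\ln\sum_aq(a)e^{m(s,a)/\lambda},\qquad
G_{s,\lambda}(a)=q(a)e^{(m(s,a)-\phi_s(\lambda))/\lambda},
\]
and $k_s(\lambda)=\KL(G_{s,\lambda}\|q)$. Extend these to $\lambda=0$ by continuity. Thus $G_{s,0}$ is $q$ conditioned on the maximizers of $m(s,\cdot)$ within the support of $q$. Direct computation gives $0\le\phi_s\le1$, $\phi_s'=-k_s$ and, for $\lambda>0$ and every distribution $\pi\ll q$,
\begin{equation}\label{eq:gibbs}
\sum_a\pi(a)m(s,a)=\phi_s(\lambda)+\lambda\KL(\pi\|q)-\lambda\KL(\pi\|G_{s,\lambda}).
\end{equation}
We also have
\begin{equation}\label{eq:k}
k_s(\lambda)\le\frac1{8\lambda^2},\qquad -\lambda k_s'(\lambda)\ge2e^{-1/\lambda}k_s(\lambda).
\end{equation}
To see this, put $\beta=1/\lambda$ and let $\psi(t)\le1/4$ be the variance of $m(s,\cdot)$ under $G_{s,1/t}$. Then $k_s=\int_0^\beta t\psi(t)\,dt$, which gives the first bound and $-\lambda k_s'=\beta^2\psi(\beta)$. For $t\le\beta$ we have $G_{s,1/t}\le e^\beta G_{s,1/\beta}$, so $\psi(t)\le e^\beta\psi(\beta)$. This gives the second bound.

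For contexts $s_1,\dots,s_n$ and a rate $\rho>0$, let
\[
\hat k=\frac1n\sum_ik_{s_i},\qquad f(\lambda)=\lambda\rho+\frac1n\sum_i\phi_{s_i}(\lambda),\qquad F=\min_{\lambda\ge0}f(\lambda)\in[0,1].
\]
Since $f'=\rho-\hat k$ is nondecreasing, the minimum is attained at $\hat\lambda=\min\{\lambda\ge0:\hat k(\lambda)\le\rho\}$.

\begin{alemma}\label{lem:best}
Let $\Sigma(w)=\sum_im(s_i,w_i)$ and $u\ge0$. The maximum of $\Sigma/n$ over $\lfloor e^{n\rho+u}\rfloor$ independent words drawn from $W$ has expectation at least
\[
F-(1+\rho)/n-2e(n+1)^{K+4}e^{-u}.
\]
\end{alemma}
\begin{proof}
Let $\lambda=\max\{\hat\lambda,1/n\}$ and $G=\prod_iG_{s_i,\lambda}$, and let $\nu$ be the mean of $\Sigma$ under $G$. By Eq.~\eqref{eq:gibbs}, $f(\lambda)=\nu/n+\lambda(\rho-\hat k(\lambda))$. Either $\hat k(\lambda)=\rho$ or $\lambda=1/n$, so $\nu\ge nF-\rho$.

Let $\mathcal W=\{w:\nu-1\le\Sigma(w)\le\nu+1/n\}$, and draw $w,w'$ independently from $G$. Markov's inequality for $\Sigma$ and for $n-\Sigma$ gives
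\[
\Pr(\Sigma(w)\le\nu+1/n)\ge\frac1{n^2+1},\qquad \Pr(\Sigma(w')\ge\nu-1)\ge\frac1{n+1}.
\]
Change $w$ into $w'$ one coordinate at a time, from left to right. Each step changes $\Sigma$ by at most $1$. If both events occur, the first word on this path with $\Sigma\ge\nu-1$ therefore lies in $\mathcal W$. Each of the $n+1$ words on the path has law $G$, so $G(\mathcal W)\ge(n+1)^{-4}$.

For $w\in\mathcal W$,
\[
\ln\frac{G(w)}{\prod_iq(w_i)}=n\hat k(\lambda)+\frac{\Sigma(w)-\nu}{\lambda}\le n\rho+1 .
\]
By Eq.~\eqref{eq:W}, $W(\mathcal W)\ge e^{-n\rho-1}(n+1)^{-K-4}$. There are at least $e^{n\rho+u}/2$ words, so the probability that none lies in $\mathcal W$ is at most $2e(n+1)^{K+4}e^{-u}$.
\end{proof}

\subsubsection{Fluctuations of the Contexts and of the Rate}
The next lemma produces the factor $1/\ln N$. The multiplier $\lambda$ is the reward per nat. When it is small, fluctuations of the rate cost little. When it is not small, Eq.~\eqref{eq:k} keeps it nearly constant, and gains and losses cancel to first order.

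\begin{alemma}\label{lem:fluct}
For every $m$ there is a $q$ with the following property. If the contexts are i.i.d.\ with law $P$, $\rho>0$ is a bounded random variable and $\lambda_0>0$, then
\[
\E F\ge V_m(R)-\frac{(R-\E\rho)_+}{\sqrt R}-\lambda_0\delta-\frac{7e^{1/\lambda_0}}{\bar R^2}\delta^2,
\quad\text{where }\delta^2=2\E(\rho-R)^2+\frac{Cv}n .
\]
\end{alemma}
\begin{proof}
Let $x^\circ(s,a)=P(s)\pi_s^\circ(a)$ attain $V_m(R)$, and let $q$ be its arm marginal. Put $k=\sum_sP(s)k_s$ and $\lambda^*=\min\{\lambda\ge0:k(\lambda)\le R\}$. Then $\lambda^*\le1/\sqrt{8R}$, and $k(\lambda^*)=R$ unless $\lambda^*=0$. The policy $x^*(s,a)=P(s)G_{s,\lambda^*}(a)$ has $I(x^*)\le k(\lambda^*)\le R$. By Eq.~\eqref{eq:gibbs}, or directly if $\lambda^*=0$,
\[
V_m(R)=\ip{x^\circ}{m}\le\lambda^*R+\sum_sP(s)\phi_s(\lambda^*)=\ip{x^*}{m}\le V_m(R).
\]
So equality holds throughout, and
\begin{equation}\label{eq:mean}
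\E f(\lambda^*)=V_m(R)+\lambda^*(\E\rho-R).
\end{equation}
If $\lambda^*>0$, equality forces $\pi_s^\circ=G_{s,\lambda^*}$. If $\lambda^*=0$, it forces $\pi_s^\circ$ to lie on the support of $G_{s,0}$. In both cases $0\le k_s(\lambda^*)\le\KL(\pi_s^\circ\|q)=\E[\imath_{x^\circ}\mid s]$. Jensen's inequality and Lemma~\ref{lem:dens} then give $\sum_sP(s)k_s(\lambda^*)^2\le Cv$. Hence
\[
\Delta=|\rho-R|+|\hat k(\lambda^*)-k(\lambda^*)|
\]
satisfies $\E\Delta^2\le\delta^2$. In view of Eq.~\eqref{eq:mean}, it suffices to prove
\begin{equation}\label{eq:path}
f(\lambda^*)-F\le\lambda_0\Delta+7e^{1/\lambda_0}\Delta^2/\bar R^2 .
\end{equation}

If $\Delta>R/2$, then $\rho\le3\Delta$, and the left side is at most $1+3\Delta/\sqrt{8R}\le7\Delta^2/\bar R^2$.

Now let $\Delta\le R/2$, and consider $\lambda$ strictly between $\lambda^*$ and $\hat\lambda$. If $\hat\lambda>\lambda^*$, then $\rho\le\hat k(\lambda)\le\hat k(\lambda^*)$ and $k(\lambda^*)\le R$. If $\hat\lambda<\lambda^*$, then $\hat k(\lambda^*)\le\hat k(\lambda)\le\rho$ and $k(\lambda^*)=R$. In both cases
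\[
|f'(\lambda)|\le\Delta\qquad\text{and}\qquad\hat k(\lambda)\ge R/2,
\]
and $\hat k$ varies by at most $\Delta$ on the interval. The first part of Eq.~\eqref{eq:k} gives $\lambda\le1/(2\sqrt R)$. The second part then gives $-\hat k'(\lambda)\ge e^{-1/\lambda_0}R^{3/2}$ whenever $\lambda\ge\lambda_0$. Therefore
\[
|\hat\lambda-\lambda^*|\le\lambda_0+e^{1/\lambda_0}R^{-3/2}\Delta .
\]
Multiplying by the bound on $|f'|$ proves Eq.~\eqref{eq:path}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
We may assume $N^{3/4}\ge C_0K^2/\bar R^2$ for a large absolute constant $C_0$, since otherwise Eq.~\eqref{eq:main} follows from $\mathcal E\le T$. Then $N\ge K$ and $nR\ge10u$. Note also that $v\le K$ and $u\ge\max\{1,R\}$. Put
\[
\eta=\frac{\sqrt v}{\sqrt N\ln N}+\frac{K^2}{\bar R^2N^{3/4}} .
\]
Consider round $j$ of the scheme in Sec.~\ref{sec:scheme}, conditionally on $\F_j$.

\emph{Discarded rounds.} Since $I(x_j)\le R$, the level function satisfies the hypothesis of Lemma~\ref{lem:sim}. We have $\E_jZ=0$, $\E_jZ^2\le Cnv$ and $|L-nR|\le|Z|+1$. The event $L>NR-3u-1$ implies $|Z|>nR/2$. By Chebyshev's inequality and Lemma~\ref{lem:sim} with $b=NR$, the round is discarded with probability at most
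\[
\epsilon=\frac{Cv}{NR^2}+\frac1N\le C\eta .
\]
Each agent of the first group therefore has expected reward at least $\ip{x_j}{m_j}-\epsilon$.

\emph{The second group.} Let $\rho=\max\{NR-L-3u,1\}/n\le3R$. On a kept round, the encoder searches $\lfloor e^{n\rho+u}\rfloor$ words. Since $nR\ge1$, we have $n|\rho-R|\le|Z|+5u$. Moreover, $n\rho\ge2nR-L-3u$ and $L\le nR+Z+1+Z^2/(4nR)$. Hence
\[
R-\E_j\rho\le\frac{4u+Cv/R}{n},\qquad \delta^2\le C\Big(\frac vN+\frac{u^2}{N^2}\Big)\le\frac{CK^2}{N}.
\]
Apply Lemma~\ref{lem:fluct} with $m=m_j$ and $\lambda_0=4/\ln N$, so that $e^{1/\lambda_0}=N^{1/4}$. It gives $\E_jF\ge V_{m_j}(R)-C\eta$.

The contexts and arms of the second group are independent of $\theta$ given $\F_j$, so their expected reward can be computed with $m_j$ in place of $\mu$. Apply Lemma~\ref{lem:best} conditionally on the contexts and on the outcome of the first sampler. Since $F\le1$, discarded rounds cost at most $\epsilon$. The expected reward per agent of the second group is thus at least
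\[
V_{m_j}(R)-C\eta\ \ge\ \ip{x_j}{m_j}-C\eta,
\]
where we used $I(x_j)\le R$.

\emph{Summing over rounds.} We have $\E\ip{x_j}{m_j}=\E\ip{x_j}{\mu}$ and $\ip{X}{\mu}=V_\mu(R)$. A leftover agent costs at most $J\le T\eta$. Therefore
\[
\mathcal E\le N\sum_j\E\ip{X-x_j}{\mu}+CT\eta .
\]
The first group follows the process of Appendix~\ref{app:regret}, and $\Gamma^2\le CK(1+S\bar R)(J+\ln^2K)$. Lemma~\ref{lem:learn} gives
\[
\mathcal E\le C\Big(N+\sqrt{KN(J+\ln^2K)}+\sqrt{\bar R\,SKN(J+\ln^2K)}+T\eta\Big).
\]
The second term is at most $N+K(J+\ln^2K)\le N+2T\eta$. This proves Eq.~\eqref{eq:main} on average over the codebooks and the encoder's coin flips. Some realization of these does at least as well, and it defines a deterministic scheme.

\emph{Removing the prior.} First consider rewards in $\{0,1\}$. There are then finitely many deterministic schemes, and their mixtures form a compact simplex. Take any finite set of instances. Eq.~\eqref{eq:main} is attainable for every prior on this set, so by von Neumann's minimax theorem some mixture attains it on each instance of the set. The mixtures that attain it on a given instance form a closed set. By compactness, one mixture attains it on all instances, and shared randomness implements this mixture. For rewards in $[0,1]$, the decision-maker replaces each reward $r$ by a Bernoulli variable of mean $r$, which leaves $\mu$ unchanged. \hfill$\square$

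\subsection{Achievable Rate}\label{app:rate}

\begin{proof}[Proof of Lemma~\ref{lem:at}]
Fix a round, and condition on the past and on all randomness available to the controller. Its output then lies in a fixed set of at most $e^{NR}$ words, while the optimal arms $A_1^*,\dots,A_N^*$ are i.i.d.\ with law $p^*$.

Let $t=\sigma\sqrt N$ and $d=\lfloor t/(2\ln(NK))\rfloor$. A Hamming ball of radius $d$ contains at most $(NK)^d\le e^{t/2}$ words. So at most $e^{NR+t/2}$ words lie within distance $d$ of a possible output. Those among them with probability at most $e^{-NR-t}$ have total mass at most $e^{-t/2}$. The probability that at most $d$ agents pull a sub-optimal arm is therefore at most
\[
\Pr\Big(-\sum_i\ln p^*(A_i^*)<NR+t\Big)+e^{-t/2}.
\]
By the central limit theorem, this tends to $\Phi(1)<0.85$, where $\Phi$ is the standard normal distribution function. For large $N\ge K$, each round thus has expected regret at least $g(d+1)/10\ge g\sigma\sqrt N/(40\ln N)$.
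\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:above}]
Let $X$ attain $V_\mu(R_0)$, so that it plays only optimal arms. We run the process of Appendix~\ref{app:regret} with $n=N$. If $R\ge\ln K$, the arms are sent uncoded. Otherwise the hypothesis implies $\ln(2J)\le N$, and we use Lemma~\ref{lem:sim} with $L=\lceil(\sum_i\imath_{x_j}(s_i,a_i))_+\rceil$.

By Lemma~\ref{lem:dens}, $\E e^{|\imath|}\le K+1$, so $\imath$ has sub-exponential norm at most $C\ln K$. Its mean is at most $R_0$. Bernstein's inequality gives $\Pr(L>b)\le1/J$ for
\[
b=NR_0+C\ln K\sqrt{N\ln(2J)}+1 .
\]
Take $u=\ln\big(J(b+1)(N+1)^K\big)$. Send $\kappa$ if $\kappa\le e^{b+u}$, and discard the round otherwise. Then $\epsilon\le2/J$, and the hypothesis on $R$ ensures $b+u\le NR$. Finally, $\BR\le N\sum_j\E\ip{X-x_j}{\mu}+T\epsilon$. Apply Lemma~\ref{lem:learn} and fix the codebooks as before.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

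\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Fix the instance and a round, and condition on the past and on all randomness available to the controller. The contexts remain i.i.d., and the vector of arms takes at most $B$ values. Let $x^{(i)}$ be the law of the pair of agent $i$, and let $x$ be the average of these laws. Independence of the contexts and convexity of $I$ give
\[
NR\ge I(s^N;a^N)\ge\sum_iI(x^{(i)})\ge NI(x).
\]
The expected reward of the round is thus $N\ip{x}{\mu}\le NV_\mu(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All instances below have $D_\mu(R)=0$, so that $\mathcal E=\BR$.

(a) Let one uniformly chosen arm pay $1$ in every context, and let the others pay $0$. The optimal policy has zero mutual information, and the first round has expected regret $N(1-1/K)$.

(b) Give one context mass $1-p$, and let all its arms pay $0$. Give each of the other contexts mass $p/(S-1)$. In each of these, independently, one uniformly chosen arm is Bernoulli with mean $\frac12+\alpha$ and the others are Bernoulli with mean $\frac12$. Here $\alpha\le\frac14$ is chosen below.

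Let $q$ be the law of the best arm, given that the context is one of the last $S-1$. Its support has at most $M$ elements. The policy that plays $q$ in the first context and the best arm elsewhere has no regret. Its mutual information is $pH(q)\le p\ln M\le R$. So $D_\mu(R)=0$.

We use the following result from \cite[Appendix~A]{auer}. In a single $K$-armed bandit with this prior, any strategy pulls the best arm in $t$ steps at most
\[
\frac tK+\frac t2\sqrt{-\frac tK\ln(1-4\alpha^2)}\ \le\ \frac t2+\alpha t\sqrt{\frac{2t}K}
\]
times on average. Conditionally on the whole sequence of contexts, this applies to each of the $S-1$ bandits, because the others are independent of it. The number $t$ of visits to one of them is binomial with mean $\tau=pT/(S-1)$, and $\E t^{3/2}\le\sqrt{\E t\,\E t^2}\le\tau\sqrt{\tau+1}$. Its regret is therefore at least
\[
\alpha\tau\Big(\tfrac12-\alpha\sqrt{2(\tau+1)/K}\Big).
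\]
With $\alpha=\frac14\min\{1,\sqrt{K/(2\tau+2)}\}$, this is at least $\alpha\tau/4\ge c\min\{\tau,\sqrt{K\tau}\}$. Summing over the $S-1$ contexts proves (b).

(c) Partition the contexts into $M$ nonempty groups. Give the first group mass $1-\omega$ and each other group mass $\omega/(M-1)$. Let arm $a$ pay $1$ on group $a$ and $0$ elsewhere. With $\Lambda=\ln\frac{(1-\omega)(M-1)}{\omega}$, we have
\[
H(A^*)=-\ln(1-\omega)+\omega\Lambda,\qquad\sigma^2=\omega(1-\omega)\Lambda^2 .
\]
The entropy is concave in $\omega$ and increases from $0$ to $\ln M$ on $[0,1-1/M]$. Choose $\omega$ in the interior of this interval so that $H(A^*)=R$. Then $\sigma>0$, and Lemma~\ref{lem:at} applies with $g=1$. Since $M\le K$, the threshold on $N$ can be chosen to depend only on $K$ and $R$.

By concavity, $\omega\le(1-1/M)R/\ln M$. If $R\le\frac12\ln M$, this gives $\omega\le\frac12$ and
\[
\Lambda\ge\ln(M+1)\ge1,\qquad \Lambda\ge\ln\frac{M\ln M}{2R}\ge\ln\frac1R-1 .
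\]
Hence $\ln(M/\bar R)\le3\Lambda$ and $R\le2\omega+\omega\Lambda\le3\omega\Lambda$. It follows that $v\le9\omega\Lambda^2\le18\sigma^2$.
\end{proof}

\end{document}
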